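# A Short Proof of Frankowska's Theorem on the Regularity of Adjoint States under State Constraints

Claude

*Autonomous unpublished manuscript*

We consider normal extremals of the Bolza problem whose state constraint is a finite intersection of sets with $C^{1,1}_{loc}$ boundaries and positively independent active normals. Frankowska proved that the adjoint state is absolutely continuous in the interior of the time interval, her main assumption being that $\frac{\partial H}{\partial p}$ is locally Lipschitz and strongly monotone in the normal directions along the extremal. She also proved a Lipschitz version of this result. We give a short, self-contained proof of both statements, based on a single estimate at a Lebesgue point of the measure multiplier. The multiplier is not split among the constraints, and there is no induction on the active indices. Three of the original hypotheses turn out to be unnecessary, and the proof applies to any closed constraint set whose Clarke normals are uniformly proximal along the trajectory.

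*Keywords:* Optimal control, state constraints, maximum principle, absolutely continuous costate, proximal normals, Lebesgue points

*2020 Mathematics Subject Classification:* 49K15, 49N60, 49J52

## 1. Introduction

Let $K\subset\mathbb R^n$ be closed and let $U(t)$, $t\in[0,1]$, be subsets of a complete separable metric space. We study the constrained control system

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t)\in K\ \ \forall\,t\in[0,1], \tag{1}$$

whose trajectories are absolutely continuous, and the Bolza problem

$$\min\Big\{\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\ \Big|\ (x,u)\text{ solves (1)},\ (x(0),x(1))\in K_1\Big\}. \tag{2}$$

Its Hamiltonian, which is convex in the last variable, is

$$H(t,x,p)=\sup_{u\in U(t)}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big). \tag{3}$$

Suppose that a solution $(z,\bar u)$ of (1) satisfies the maximum principle in normal form. Then there is an adjoint state $q=p+\psi$, with $p:[0,1]\to\mathbb R^n$ absolutely continuous, such that

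$$\langle q(t),z'(t)\rangle-L(t,z(t),\bar u(t))=H(t,z(t),q(t))\quad\text{a.e.} \tag{4}$$

Here $\psi(0)=0$ and, for a finite positive Borel measure $\mu$ on $[0,1]$ and a Borel map $\nu$,

$$\psi(t)=\int_{[0,t]}\nu\,d\mu\quad\forall\,t\in(0,1],\qquad \nu(t)\in N_K(z(t))\cap B\quad\mu\text{-a.e.}, \tag{5}$$

where $N_K$ is Clarke's normal cone and $B$ is the closed unit ball.

In general $\psi$ may have jumps and a singular continuous part. The main theorem of Frankowska [8, Theorem 4.2] excludes both on $(0,1)$. Its principal hypotheses are the following.

*a)* $K=\bigcap_{j=1}^mK_j$, where each $K_j$ is closed and its signed distance $d_j$ (negative inside $K_j$) is $C^{1,1}$ near every point of $\partial K_j$. With $n_j=\nabla d_j$ and $I(x)=\{j\mid x\in\partial K_j\}$,

$$0\notin co\{n_j(x)\mid j\in I(x)\}\qquad\forall\,x\in\partial K. \tag{6}$$

*b)* $H(t,z(t),\cdot)$ is finite and differentiable for all $t\in[0,1]$, and $\frac{\partial H}{\partial p}$ is locally Lipschitz on $\Gamma:=graph(z)\times\mathbb R^n$.

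*c)* Set $G(t,y):=\frac{\partial H}{\partial p}(t,z(t),y)$. For every $r>0$ there are $k,\varepsilon>0$ such that, whenever $t\in(0,1)$, $y\in rB$ and $G(t,y)=z'(t)$,

$$\langle G(t,y+\xi)-G(t,y),\xi\rangle\ge k|\xi|^2\qquad\forall\,\xi\in N_K(z(t))\cap\varepsilon B. \tag{7}$$

The conclusion is that $\psi$ is absolutely continuous on $(0,1)$, that $z'$ is absolutely continuous on $[0,1]$, and that both are Lipschitz when $p$ is.

We prove this conclusion from *a)*, *b)*, *c)* alone. Three further hypotheses of [8] are not needed: continuity of $H$ on $\Gamma$, closedness of the graph of the extended velocity map [8, (17)], and the injectivity condition of [8, Corollary 3.5]. Moreover, *a)* serves only to provide a constant $\kappa$ such that, at each point $x$ of the trajectory and for each $\xi\in N_K(x)$,

$$\langle\xi,y-x\rangle\le\frac\kappa2\,|\xi|\,|y-x|^2\qquad\text{for all }y\in K\text{ sufficiently close to }x. \tag{8}$$

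Results of this type go back to Hager [10], who treated linear systems with convex costs and constraints. Extensions to control-affine systems are due to Malanowski [12], Galbraith and Vinter [9], and Shvartsman and Vinter [15]. Hager's method first estimates increments between "compatible" times, selected by comparing sets of active constraints, and then passes to arbitrary times. Bonnans [2] carried it over to constraints of higher order. Other methods are available in more special settings. Dontchev and Hager [6] use Euler discretization for linear-quadratic problems, while Cannarsa, Capuani and Cardaliaguet [4] use penalization for variational problems in a $C^2$ domain. For Hölder estimates see Bettiol and Frankowska [1].

The only proof known to us in the generality of [8] is the original one, which builds on [10, 15]. It first establishes continuity of the Hamiltonian along the extremal, then of $z'$, then of $\psi$. It next splits $\nu$ into $m$ bounded components by measurable selection and estimates these between compatible times. An induction on the number of active constraints and a continuation argument complete it.

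We argue at one time $t$ and in one direction. At a Lebesgue point of $\nu$ with respect to $\mu$, the increment $\psi(s)-\psi(t)$ is, to first order, a multiple of the single vector $\nu(t)$, however often the active constraints change near $t$. By (7), this increment turns the velocity towards $\nu(t)$. By (8), a curve in $K$ can turn that way only at a bounded rate. Comparing the two rates bounds the density of the multiplier. Apart from the Radon–Nikodym theorem and Lebesgue's differentiation theorem on the line, only calculus and elementary convexity are used.

Several ingredients are borrowed. Hypothesis *c)* and the form of our final estimate come from [8]. Testing the one-sided velocities against the jump of $\psi$ is a classical device, also used there. Differentiation with respect to a measure that dominates both $dt$ and $d\mu$ is familiar from impulsive control and sweeping processes; see Rishel [14] and Moreau [13]. Inequality (8) is the usual one for sets of positive reach [7, 5], and Canino [3] studied the regularity of geodesics under a condition of this kind.

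Section 2 contains definitions and two elementary lemmas. Jumps are excluded in Section 3, and the theorem is proved in Section 4. Section 5 records its consequences for costates and controls.

## 2. Preliminaries

Unless a measure is named, "a.e." refers to Lebesgue measure.

**Definition 2.1.** Let $x\in K$. The contingent cone, Clarke's tangent cone and Clarke's normal cone to $K$ at $x$ are, respectively,

$$T_K(x)=\Big\{v\ \Big|\ \liminf_{h\to0+}\frac{dist(x+hv,K)}h=0\Big\},$$

$$C_K(x)=\Big\{v\ \Big|\ \lim_{h\to0+,\ K\ni x'\to x}\frac{dist(x'+hv,K)}h=0\Big\},$$

$$N_K(x)=\{\xi\mid\langle\xi,v\rangle\le0\ \ \forall\,v\in C_K(x)\}.$$

The set $K$ is *sleek* if $T_K=C_K$ on $K$. We say that $K$ has *uniformly proximal normals on* $S\subset K$ if there is $\kappa\ge0$ such that (8) holds for every $x\in S$ and $\xi\in N_K(x)$.

If $K$ is sleek, or if (8) holds for every $\xi\in N_K(x)$, then the definitions give

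$$\langle\xi,v\rangle\le0\qquad\forall\,\xi\in N_K(x),\ v\in T_K(x). \tag{9}$$

Both lemmas below are well known. The first expresses the paramonotonicity of convex gradients (see [11]).

**Lemma 2.2.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and differentiable. Then $\langle\nabla g(y)-\nabla g(x),y-x\rangle\ge0$ for all $x,y$, with equality only if $\nabla g(y)=\nabla g(x)$.*

**Proof.** The convex function $g_0=g-\langle\nabla g(x),\cdot\rangle$ is minimal at $x$. Hence $0\le g_0(y)-g_0(x)\le\langle\nabla g_0(y),y-x\rangle$. If the last term vanishes, then $y$ also minimizes $g_0$, so $\nabla g_0(y)=0$. □

**Lemma 2.3.** *Let $\sigma$ be a finite positive Borel measure on $(0,1)$ that has no atoms and charges every nonempty open interval. Let $g$ be a $\sigma$-integrable scalar or vector function. Then for $\sigma$-almost every $t$,*

$$\lim_{s\to t+}\frac1{\sigma((t,s])}\int_{(t,s]}g\,d\sigma=g(t).$$

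**Proof.** The map $\Phi(t)=\sigma((0,t])$ is an increasing homeomorphism of $(0,1)$ onto an interval, and it carries $\sigma$ to Lebesgue measure. The quotient above is the mean value of $g\circ\Phi^{-1}$ over $(\Phi(t),\Phi(s)]$. Apply Lebesgue's differentiation theorem to $g\circ\Phi^{-1}$. □

## 3. $C^1$-Extremals and Absence of Jumps

**Definition 3.1.** A solution $(z,\bar u)$ of (1) is a *normal extremal* with multipliers $p,\psi$ if $p$ is absolutely continuous on $[0,1]$ and (4), (5) hold with $q=p+\psi$.

No adjoint equation or transversality condition is required. In particular, any pair satisfying the normal constrained maximum principle of [8, Definition 3.1] is a normal extremal. By (5), $q$ is bounded and has one-sided limits everywhere, and

$$q(t+)=q(t),\qquad q(t)-q(t-)=\mu(\{t\})\,\nu(t)\in N_K(z(t))\qquad\forall\,t\in(0,1). \tag{10}$$

**Theorem 3.2.** *Let $(z,\bar u)$ be a normal extremal. Assume that $H(t,z(t),\cdot)$ is finite and differentiable for all $t$, that $G$ is continuous on $[0,1]\times\mathbb R^n$, and that (9) holds at each point of $z([0,1])$. Then $z\in C^1([0,1])$ and, for every $t\in(0,1)$,*

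$$z'(t)=G(t,q(t))=G(t,q(t-)),\qquad\langle\xi,z'(t)\rangle=0\quad\forall\,\xi\in N_K(z(t)). \tag{11}$$

**Proof.** By (3) and (4), for almost every $t$ the function $y\mapsto H(t,z(t),y)-\langle y,z'(t)\rangle$ is bounded below by $-L(t,z(t),\bar u(t))$ and takes this value at $q(t)$. Therefore $z'(t)=G(t,q(t))$ a.e.

It follows that at every $t\in(0,1)$ the trajectory has the one-sided derivatives $v_\pm=G(t,q(t\pm))$. Since $z$ stays in $K$, both $v_+$ and $-v_-$ belong to $T_K(z(t))$. By (9),

$$\langle\xi,v_+\rangle\le0\le\langle\xi,v_-\rangle\qquad\forall\,\xi\in N_K(z(t)). \tag{12}$$

By (10) we may take $\xi=q(t+)-q(t-)$, which gives $\langle v_+-v_-,\,q(t+)-q(t-)\rangle\le0$. Lemma 2.2 yields $v_+=v_-$.

Thus $t\mapsto G(t,q(t))$ is continuous on $(0,1)$. It also has limits at $0$ and $1$, so $z\in C^1([0,1])$. Now (11) follows from (12). □

**Corollary 3.3.** *If c) holds in addition to the assumptions of Theorem 3.2, then $\psi$ is continuous on $(0,1)$.*

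**Proof.** Fix $t\in(0,1)$ and set $y=q(t-)$, $\xi=q(t)-q(t-)$. By (10) and (11), inequality (7) applies to $y$ and $\theta\xi$ for small $\theta\in(0,1)$. Together with the monotonicity of $G(t,\cdot)$ and (11), it gives

$$k\theta|\xi|^2\le\langle G(t,y+\theta\xi)-G(t,y),\xi\rangle\le\langle G(t,y+\xi)-G(t,y),\xi\rangle=0.$$

Hence $\xi=0$. □

**Remark.** Suppose only that $K$ is sleek and that $H$ is continuous on $\Gamma$ and differentiable in $p$ there. By convexity $G$ is locally bounded, and each of its cluster values at $(t,y)$ is a subgradient of $H(t,z(t),\cdot)$ at $y$. So $G$ is continuous, and Theorem 3.2 recovers the $C^1$-regularity proved in [8, Theorem 3.4].

## 4. Absolute Continuity of the Adjoint State

We first verify the standard fact that *a)* implies (8). The individual sets $K_j$ appear nowhere else in the proof.

**Proposition 4.1.** *If a) holds, then $K$ has uniformly proximal normals on every compact set $S\subset K$.*

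**Proof.** At interior points of $K$ the normal cone is $\{0\}$, so let $x\in S\cap\partial K$. By (6) and separation, there is $w_x$ with $\langle n_j(x),w_x\rangle<-1$ for all $j\in I(x)$. The same vector serves at all nearby $x'\in\partial K$, because $I(x')\subset I(x)$ and the $n_j$ are continuous. By compactness we may therefore choose $|w_x|\le M$, with $M$ independent of $x$. Compactness also gives a constant $\Lambda$ such that each $\nabla d_j$ is $\Lambda$-Lipschitz near every point of $S\cap\partial K_j$.

If $\langle n_j(x),w\rangle<0$ for all $j\in I(x)$, then $w\in C_K(x)$. Indeed, for $x'\in K$ near $x$ and small $h>0$ we have $d_j(x'+hw)\le d_j(x')\le0$ when $j\in I(x)$, and $d_j(x'+hw)<0$ otherwise.

Let $\xi\in N_K(x)$, and let $w$ satisfy $\langle n_j(x),w\rangle\le0$ for all $j\in I(x)$. Then $w+\delta w_x\in C_K(x)$ for all $\delta>0$, so $\langle\xi,w\rangle\le0$. By Farkas' lemma, $\xi=\sum_{j\in I(x)}\beta_jn_j(x)$ with $\beta_j\ge0$. Moreover,

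$$\sum_{j\in I(x)}\beta_j\le-\langle\xi,w_x\rangle\le M|\xi|.$$

For $y\in K$ near $x$ and $j\in I(x)$, Taylor's formula gives

$$\langle n_j(x),y-x\rangle\le d_j(y)+\tfrac\Lambda2|y-x|^2\le\tfrac\Lambda2|y-x|^2.$$

Multiplying by $\beta_j$ and summing, we obtain (8) with $\kappa=M\Lambda$. □

**Theorem 4.2.** *Let $(z,\bar u)$ be a normal extremal with multipliers $p,\psi$, and assume b) and c). Suppose that $K$ satisfies a) or, more generally, that it has uniformly proximal normals on $z([0,1])$. Then $z\in C^1([0,1])$ and, for some constant $C$,*

$$|\psi(s)-\psi(t)|\le C\int_t^s(1+|p'(\tau)|)\,d\tau\qquad\forall\ 0<t<s<1. \tag{13}$$

*The map $\psi$ is absolutely continuous on $(0,1)$, and $z'$ is absolutely continuous on $[0,1]$. If $p$ is Lipschitz, then both maps are Lipschitz on these intervals.*

**Proof.** By Proposition 4.1, in either case (8), and hence (9), holds on $z([0,1])$. By *b)*, $G$ is continuous. Thus Theorem 3.2 and Corollary 3.3 apply.

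Set $c=\|z'\|_\infty$, fix $r>\sup|q|$, and take $k,\varepsilon$ from *c)*. Since $z$ is Lipschitz, *b)* provides $\ell$ such that

$$|G(s,y)-G(t,y')|\le\ell\,(|s-t|+|y-y'|)\qquad\forall\,s,t\in[0,1],\ \ y,y'\in(r+\varepsilon)B.$$

Replace $d\mu$ by $|\nu|\,d\mu$, and $\nu$ by $\nu/|\nu|$ where $\nu\ne0$. This leaves $\psi$ unchanged and makes $|\nu|=1$ $\mu$-a.e. Since $\psi$ is continuous on $(0,1)$, the measure $\mu$ now has no atoms there. On $(0,1)$ define

$$d\omega=(1+|p'(t)|)\,dt,\qquad\sigma=\mu+\omega.$$

By the Radon–Nikodym theorem, $d\mu=a\,d\sigma$ and $d\omega=(1-a)\,d\sigma$ for a Borel function $a:(0,1)\to[0,1]$. We shall prove that

$$k\,a\le(\ell+\kappa c^2)(1-a)\qquad\sigma\text{-a.e.} \tag{14}$$

This is clear where $a=0$. For $\sigma$-almost every $t$ with $a(t)>0$, the vector $\nu(t)$ is a unit vector in $N_K(z(t))$, and the conclusion of Lemma 2.3 holds at $t$ for the functions $1-a$ and $a\nu$. Fix such a $t$, abbreviate $a=a(t)$ and $\nu=\nu(t)$, and put $h=\sigma((t,s])$. As $s\to t+$ we have $h\to0+$ and

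$$\omega((t,s])=(1-a)h+o(h),\qquad\psi(s)-\psi(t)=ah\nu+o(h). \tag{15}$$

We estimate $\langle\nu,z'(s)\rangle$ from both sides.

*From below.* By (11), $G(t,q(t))=z'(t)$ and $\langle\nu,z'(t)\rangle=0$. So for $h\le\varepsilon$, inequality (7) with $y=q(t)$ and $\xi=ah\nu$ gives

$$\langle\nu,G(t,q(t)+ah\nu)\rangle\ge kah.$$

Since $z'(s)=G(s,q(s))$, we also have

$$\begin{aligned}|z'(s)-G(t,q(t)+ah\nu)|&\le\ell\,\big(s-t+|p(s)-p(t)|+|\psi(s)-\psi(t)-ah\nu|\big)\\&\le\ell\,\omega((t,s])+o(h).\end{aligned}$$

Hence

$$\langle\nu,z'(s)\rangle\ge kah-\ell\,\omega((t,s])-o(h)\qquad\text{as }s\to t+. \tag{16}$$

*From above.* The $C^1$ function

$$s\mapsto\langle\nu,z(s)-z(t)\rangle-\tfrac12\kappa c^2(s-t)^2$$

vanishes at $t$ and, by (8), is nonpositive near $t$. By the mean value theorem, its derivative is nonpositive along some sequence $s_i\to t+$. That is,

$$\langle\nu,z'(s_i)\rangle\le\kappa c^2(s_i-t)\le\kappa c^2\,\omega((t,s_i]). \tag{17}$$

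Combine (16) and (17) at $s=s_i$, divide by $h$ and let $i\to\infty$. In view of (15), this proves (14).

Integrating (14) with respect to $\sigma$ gives

$$\mu\le C\,\omega\ \text{ on }(0,1),\qquad C=\frac{\ell+\kappa c^2}{k}, \tag{18}$$

which implies (13). By (11) and (13),

$$|z'(s)-z'(t)|\le\ell(1+C)\int_t^s(1+|p'(\tau)|)\,d\tau$$

for $0<t<s<1$, and by continuity of $z'$ also for $t=0$ or $s=1$. The remaining assertions follow from this inequality and (13). □

**Remark.** *i)* Closed convex sets satisfy (8) with $\kappa=0$, and sets of reach at least $R>0$ satisfy it with $\kappa=1/R$ (see [7, 5]). Such sets may have empty interior and need not be described by finitely many smooth inequalities.

*ii)* Suppose that $\kappa$ in (8) is allowed to depend on $x$ and $\xi$. The same proof gives (14) with a finite $\kappa$ depending on $t$, so that $a<1$ $\sigma$-a.e. Then $\mu\ll\omega$ on $(0,1)$, and $\psi$ and $z'$ are still absolutely continuous on $(0,1)$ and $[0,1]$ respectively. Uniformity of $\kappa$ is used only for (13) and the Lipschitz assertion.

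**Example 4.3.** The assumption on $K$ in Theorem 4.2 cannot be weakened to sleekness. Take $n=2$, $U(t)=\mathbb R^2$, $f=u$ and $L=|u|^2/2$. Then $G(t,y)=y$, so *b)* and *c)* hold. Let $\theta:\mathbb R\to[0,1]$ be the Cantor function, extended by constants outside $[0,1]$, and put

$$z(t)=\int_0^t(\cos\theta(\tau),\sin\theta(\tau))\,d\tau.$$

The curve $z(\mathbb R)$ is the graph of a $C^1$ function. The closed region $K$ below it is sleek, and its outward unit normal at $z(t)$ is $\nu(t)=(-\sin\theta(t),\cos\theta(t))$. With $\mu=d\theta$ and $p\equiv z'(0)$ we get $\psi=z'-z'(0)$, so $(z,z')$ is a normal extremal on $[0,1]$. But $\psi$ is continuous and nonconstant with $\psi'=0$ a.e., so it is not absolutely continuous on $(0,1)$.

## 5. Applications

The next statement follows [8, Section 5], where $K$ is assumed to satisfy *a)*. Since (18) bounds the measure itself, the inclusion $\psi'(t)\in N_K(z(t))$ now needs no separate limiting argument.

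**Corollary 5.1.** *Under the assumptions of Theorem 4.2, the restriction of $q$ to $(0,1)$ extends to an absolutely continuous map $\tilde q$ on $[0,1]$, and*

$$\tilde q'(t)\in p'(t)+N_K(z(t))\quad\text{a.e.}$$

*Suppose moreover that on $\Gamma$ the supremum in (3) is attained at a unique point $u(t,x,p)$, and that $u(\cdot,\cdot,\cdot)$ is locally Lipschitz on $\Gamma$. Then $\bar u$ agrees a.e. with an absolutely continuous control, which is Lipschitz if $p$ is.*

**Proof.** The extension exists by (13). By (18), $d\mu=\alpha\,dt$ on $(0,1)$ for some integrable $\alpha\ge0$. Therefore $\psi'(t)=\alpha(t)\nu(t)\in N_K(z(t))$ a.e. Finally, (4) and uniqueness of the maximizer give $\bar u(t)=u(t,z(t),\tilde q(t))$ a.e., and the right-hand side has the stated regularity. □
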